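# A SHORT PROOF OF RECOVERY FOR SIMULTANEOUSLY STRUCTURED COVARIANCE MATRICES FROM QUADRATIC MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, complete proof of the guarantee of Chen, Chi and Goldsmith for recovering a sparse and low-rank covariance matrix from sub-Gaussian quadratic measurements by trace plus $\ell_1$ minimization. The proof uses neither a restricted isometry property nor a dual certificate. The measurements are *clipped* in the analysis, so that one uniform law of large numbers controls both the estimation error and the model residual. The original sample size, success probability and uniformity are retained for every rank. The original error bound is false as printed when the rank is large, for two separate reasons. We give a counterexample for each and prove the bound with the two corrections they force. The exact recovery statement and the sparse phase retrieval guarantee are unchanged.

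***Index Terms*—** Quadratic Measurements, Convex Relaxation, Sparsity, Low Rank, Clipping

## 1. INTRODUCTION

Many sensors record the energy of a signal but not its phase. Energy readings of a random signal with covariance $\Sigma\in\mathbb R^{n\times n}$ take the form

$$y_i=\boldsymbol a_i^T\Sigma\boldsymbol a_i+\eta_i,\qquad i=1,\dots,m,\tag{1}$$

with known vectors $\boldsymbol a_i$ and noise $\eta_i$. Spectrum estimation, noncoherent subspace detection and phase space tomography all lead to this model [1]. Phase retrieval is the case $\Sigma=\boldsymbol x\boldsymbol x^T$.

The main theorem of Chen, Chi and Goldsmith [1] concerns matrices that are close to being both sparse and of low rank. It asserts that a convex program recovers all of them stably from few random measurements. Our aim is to prove this as directly as possible.

### 1.1. Contributions

The proof has three short steps. Optimality bounds the error in a suitable mixed norm. A clipped measurement of a matrix of fixed Frobenius norm has mean bounded away from zero. Finally, averages of clipped measurements are uniformly close to their means on a ball of the mixed norm.

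Since clipped measurements are bounded, the last estimate is two-sided at no extra cost. Its lower side handles the error and its upper side handles the residual. It applies to these two matrices directly, so neither is cut into a sequence of low-rank or sparse blocks. Apart from the standard sub-Gaussian bound (3), the only imported tools are the textbook facts listed in Section 4.

We also show that the factor $1/\sqrt r$ in [1, Theorem 1] cannot multiply the whole error bound. Section 3.1 explains exactly what must change.

### 1.2. Related Work

For general rank, the only earlier argument we know is the outline in [1]. It rests on an $\ell_2/\ell_1$ restricted isometry property (RIP) for sums of low-rank and sparse matrices, and on a lemma that converts RIP constants into recovery. Neither is proved there. The journal paper [2] carries out this plan for rank one, using the Hanson–Wright inequality, coverings of matrix classes and block decompositions of the error. Li and Voroninski [3] had earlier treated a fixed rank-one signal and noiseless Gaussian measurements by building a dual certificate with the golfing scheme.

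We take the pairing of measurements from [1, 2]. Lemma 1 is a rank-$r$ version of the subgradient calculation in [3, Lemma 2.3], and an inequality of similar shape appears in [12, Lemma 1].

The use of a bounded Lipschitz function with symmetrization, contraction and bounded differences comes from the small-ball method of Koltchinskii and Mendelson [4, 5]. That method has been applied to quadratic measurements of low-rank matrices in [6–10]. Related analyses of other estimators for sparse rank-one matrices appear in [11, 12]. These results do not cover the theorem of [1]. Our argument differs from the usual small-ball argument in two ways. It keeps both sides of the deviation bound. It also replaces the Paley–Zygmund and Hanson–Wright (or decoupling) steps by a short moment computation. That computation uses a known variance formula [9] and the classical device of swapping coordinates with an independent copy.

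### 1.3. Organization

Section 2 fixes the models. Section 3 states the theorem, compares it with the printed version and records its consequences. Section 4 contains the whole proof, and Section 5 concludes.

## 2. SIGNAL MODELS

Throughout, $n\ge2$. We write $\|X\|$, $\|X\|_{\mathrm F}$, $\|X\|_*$ and $\|X\|_1$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms. The letter $X$ always denotes a real symmetric $n\times n$ matrix.

### 2.1. Measurement Model

The $\boldsymbol a_i$ are independent copies of a vector $\boldsymbol a$ whose entries $a_j$ are i.i.d. and sub-Gaussian, with

$$\mathbb Ea_j=0,\qquad \mathbb Ea_j^2=1,\qquad \mu_4:=\mathbb Ea_j^4>1.\tag{2}$$

There is then a constant $K$, depending only on the sub-Gaussian norm of $a_j$, such that $\mathbb E\exp(\langle\boldsymbol a,\boldsymbol v\rangle^2/K^2)\le2$ for all unit vectors $\boldsymbol v$ [13, Lemmas 5.5 and 5.24]. Expanding the exponential gives

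$$\mathbb E\langle\boldsymbol a,\boldsymbol v\rangle^{2q}\le2\,q!\,K^{2q}\|\boldsymbol v\|_2^{2q},\qquad \boldsymbol v\in\mathbb R^n,\quad q=1,2,\dots\tag{3}$$

Put $A_i=\boldsymbol a_i\boldsymbol a_i^T$ and $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$, so that $\boldsymbol y=\mathcal A(\Sigma)+\boldsymbol\eta$. The noise is arbitrary subject to a known bound $\|\boldsymbol\eta\|_1\le\epsilon$.

### 2.2. Simultaneous Low-rank and Sparse Structure

The covariance matrix $\Sigma\succeq0$ is written as

$$\Sigma=\Sigma_\Omega+\Sigma_{\mathrm c},\qquad \Sigma_\Omega=U\Lambda U^T\succeq0.\tag{4}$$

Here $\Sigma_\Omega$ has rank $r\ge1$, and the orthonormal columns $\boldsymbol u_1,\dots,\boldsymbol u_r$ of $U$ are supported in a set $\omega$ of size $k$. The matrix $\Sigma_{\mathrm c}$ is the residual. Let $\Omega=\omega\times\omega$. The maps $\mathcal P_\Omega$ and $\mathcal P_{\Omega^c}$ keep the entries inside and outside $\Omega$, respectively, and set the others to zero.

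Let $S=\operatorname{sign}(\Sigma_\Omega)$, taken entrywise with $\operatorname{sign}(0)=0$, and let $\mathcal P_{\mathrm{nsd}}(S)$ be its negative semidefinite part. As in [1], define

$$N_\Sigma=\max\left\{2\|\mathcal P_{\mathrm{nsd}}(S)\|,\ \sqrt{\frac{k\sum_{i=1}^r\|\boldsymbol u_i\|_1^2}{2r}}\right\}.\tag{5}$$

Since $\|\boldsymbol u_i\|_1\ge1$, we always have $N_\Sigma^2\ge k/2$.

## 3. ALGORITHM AND THEORETICAL GUARANTEES

The estimator is any solution of

$$\hat\Sigma\in\operatorname*{argmin}_M\ \operatorname{tr}(M)+\lambda\|M\|_1\quad\text{subject to}\quad M\succeq0,\ \ \|\boldsymbol y-\mathcal A(M)\|_1\le\epsilon.\tag{6}$$

**Theorem 1.** *There are constants $C_1,C_2,c_3>0$, depending only on $K$ and $\mu_4$, for which the following holds with probability at least $1-\exp(-c_3m)$. Simultaneously for all $\Sigma$ of the form (4), all $\epsilon$ and $\boldsymbol\eta$ with $\|\boldsymbol\eta\|_1\le\epsilon$, and all $\lambda$ such that*

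$$0<\lambda\le\frac1{N_\Sigma},\qquad m>\frac{C_2}{\lambda^2}\,r\log n,\tag{7}$$

*every solution of (6) satisfies*

$$\|\hat\Sigma-\Sigma_\Omega\|_{\mathrm F}\le C_1\left(\frac{\|\Sigma_{\mathrm c}\|_*+\lambda\|\Sigma_{\mathrm c}\|_1}{\sqrt r}+\|\Sigma_{\mathrm c}\|_{\mathrm F}+\frac\epsilon m\right).\tag{8}$$

In particular, $\hat\Sigma=\Sigma$ when $\Sigma_{\mathrm c}=0$ and $\epsilon=0$. One event serves all $r$, $k$ and $\lambda$, and the assumption $\lambda\ge1/n$ of [1] is not needed.

### 3.1. Comparison with the Printed Bound

The conclusion printed in [1, Theorem 1] is

$$\|\hat\Sigma-\Sigma_\Omega\|_{\mathrm F}\le\frac{C}{\sqrt r}\left(\|\Sigma_{\mathrm c}\|_*+\lambda\|\Sigma_{\mathrm c}\|_1+\frac\epsilon m\right).\tag{9}$$

Since $\|\Sigma_{\mathrm c}\|_{\mathrm F}\le\|\Sigma_{\mathrm c}\|_*$, Theorem 1 gives (9) with $C=2C_1\sqrt r$. This is the printed statement for bounded rank. For every rank, it gives (9) with $C=2C_1$ whenever the first term in (8) is at least the sum of the other two.

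We do not prove (9) in general with $C$ independent of $r$, because that statement is false.

**Proposition 1.** *Fix $r\ge1$. Let $n=r+1$, $k=r$, $\lambda=1/n$ and $\Sigma_\Omega=\operatorname{diag}(1,\frac12,\dots,2^{1-r},0)$. Then $\lambda\le1/N_\Sigma$, and the following hold with probability tending to one as $m\to\infty$.*

*(a) If $\Sigma_{\mathrm c}=\boldsymbol e_n\boldsymbol e_n^T$ and $\epsilon=0$, then $\|\hat\Sigma-\Sigma_\Omega\|_{\mathrm F}=\|\Sigma_{\mathrm c}\|_{\mathrm F}=1$.*

*(b) If $\Sigma_{\mathrm c}=0$, $\boldsymbol\eta=0$ and $\epsilon=3m$, then $\|\hat\Sigma-\Sigma_\Omega\|_{\mathrm F}\ge\epsilon/(3m)=1$.*

*Proof.* Here $S\succeq0$ and $\boldsymbol u_i=\boldsymbol e_i$, so $N_\Sigma=\sqrt{r/2}\le n$.

(a) The quadratic form $X\mapsto\mathbb E\langle A_1,X\rangle^2$ is positive definite by the variance formula (12) below. By the law of large numbers in fixed dimension, its empirical version is also positive definite with probability tending to one. Then $\mathcal A$ is injective on symmetric matrices, so $\hat\Sigma=\Sigma$.

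(b) The law of large numbers gives $\|\boldsymbol y\|_1/m\to\operatorname{tr}\Sigma<2$. Hence $0$ is feasible with probability tending to one, and then $\hat\Sigma=0$. ∎

In both examples the right side of (9) is at most $3C/\sqrt r$, so (9) fails once $r>9C^2$. More precisely, neither $\|\Sigma_{\mathrm c}\|_{\mathrm F}$ nor $\epsilon/m$ in (8) can be given a coefficient that tends to zero with $r$. The purely low-rank guarantee [2, Theorem 1] also has the noise term $\epsilon/m$.

### 3.2. Worst-Case and Compressible Models

The sample sizes for exact recovery in [1] are unaffected. One always has $N_\Sigma\le2k$, so $\lambda=1/(2k)$ gives exact recovery from $O(k^2r\log n)$ measurements. If $\|\boldsymbol u_i\|_1\le L$ for all $i$ and $\|\mathcal P_{\mathrm{nsd}}(S)\|\le L\sqrt k$, then $N_\Sigma\le2L\sqrt k$, and $O(L^2kr\log n)$ measurements suffice. In the power-law model of [1], $L$ is polylogarithmic.

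### 3.3. Sparse Phase Retrieval

Let $\Sigma=\boldsymbol x\boldsymbol x^T\neq0$ and $\Sigma_\Omega=\boldsymbol x_\omega\boldsymbol x_\omega^T$, where $\boldsymbol x_\omega$ keeps the $k$ entries of $\boldsymbol x$ of largest magnitude. Then $r=1$ and $S=\operatorname{sign}(\boldsymbol x_\omega)\operatorname{sign}(\boldsymbol x_\omega)^T\succeq0$. Theorem 1 therefore yields [1, Corollary 1] with no correction.

**Corollary 1.** *On the event of Theorem 1, if $0<\lambda\le\|\boldsymbol x_\omega\|_2/(\sqrt k\|\boldsymbol x_\omega\|_1)$ and $m>C_2\lambda^{-2}\log n$, then*

$$\|\hat\Sigma-\boldsymbol x_\omega\boldsymbol x_\omega^T\|_{\mathrm F}\le2C_1\left(\|\boldsymbol x\boldsymbol x^T-\boldsymbol x_\omega\boldsymbol x_\omega^T\|_*+\lambda\|\boldsymbol x\boldsymbol x^T-\boldsymbol x_\omega\boldsymbol x_\omega^T\|_1+\frac\epsilon m\right).$$

## 4. PROOF OF THEOREM 1

Let $p=\lfloor m/2\rfloor$ and $B_i=A_{2i-1}-A_{2i}$ for $i\le p$. The proof is built on two objects.

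**Definition 1** (Clipped average and mixed norm). *With $\phi(t)=\min\{|t|,1\}$, set*

$$F(X)=\frac1p\sum_{i=1}^p\phi(\langle B_i,X\rangle),\qquad \|X\|_\omega=\sqrt{|\omega|}\,\|X\|_*+\|\mathcal P_{\Omega^c}X\|_1.$$

*We write $\bar F$ for the deterministic function $X\mapsto\mathbb EF(X)$.*

We use three textbook facts. In them and below, the $\sigma_i$ are independent uniform signs, independent of everything else.

* **Symmetrization and contraction** ([14, Lemma 2.3.1], [15, Theorem 4.12]). For i.i.d. integrable $B_i$, a compact set $T$, and a 1-Lipschitz function $\phi$ with $\phi(0)=0$,
$$\mathbb E\sup_{X\in T}\Big|\sum_i\big(\phi(\langle B_i,X\rangle)-\mathbb E\phi(\langle B_i,X\rangle)\big)\Big|\le4\,\mathbb E\sup_{X\in T}\Big|\sum_i\sigma_i\langle B_i,X\rangle\Big|.$$
* **Bounded differences** [16]. If a function $D$ of $p$ independent variables changes by at most $1/p$ when any one of them changes, then $\mathbb P(D>\mathbb ED+t)\le e^{-2pt^2}$ for $t>0$.
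* **Nets** [13, Lemmas 5.2 and 5.4]. There is a set of at most $9^s$ unit vectors $\boldsymbol v\in\mathbb R^s$ such that $\|M\|\le2\max_{\boldsymbol v}|\boldsymbol v^TM\boldsymbol v|$ for every symmetric $s\times s$ matrix $M$.

### 4.1. The Error in the Mixed Norm

Write $H=\hat\Sigma-\Sigma_\Omega$ and $\delta=\|\Sigma_{\mathrm c}\|_*+\lambda\|\Sigma_{\mathrm c}\|_1$.

**Lemma 1.** *If $0<\lambda\le1/N_\Sigma$, then $\lambda\|H\|_\omega\le3\delta+18\sqrt r\|H\|_{\mathrm F}$ and $\lambda\|\Sigma_{\mathrm c}\|_\omega\le3\delta$.*

*Proof.* Let $W=I+\lambda S$. The vector $S\boldsymbol u_i$ has at most $k$ nonzero entries, each of magnitude at most $\|\boldsymbol u_i\|_1$. The two terms of (5) therefore give

$$W\succeq\tfrac12I,\qquad \|WU\|_{\mathrm F}\le\sqrt r+\sqrt{2r}\le\tfrac52\sqrt r.\tag{10}$$

Since $\Sigma$ is feasible, the objective at $\hat\Sigma$ exceeds the objective at $\Sigma_\Omega$ by at most $\delta$. Also $\|\hat\Sigma\|_1\ge\|\Sigma_\Omega\|_1+\langle S,H\rangle+\|\mathcal P_{\Omega^c}H\|_1$, as one checks entry by entry. Hence

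$$\langle W,H\rangle+\lambda\|\mathcal P_{\Omega^c}H\|_1\le\delta.\tag{11}$$

Put $P=UU^T$ and $Q=I-P$, and write $H=QHQ+E$ with $E=HP+PHQ$. Each summand of $E$ has rank at most $r$ and Frobenius norm at most $\|H\|_{\mathrm F}$. Its inner product with $W$ is at most $\|WU\|_{\mathrm F}\|H\|_{\mathrm F}$ in magnitude. Thus

$$\|E\|_*\le2\sqrt r\|H\|_{\mathrm F},\qquad|\langle W,E\rangle|\le5\sqrt r\|H\|_{\mathrm F}.$$

Since $QHQ=Q\hat\Sigma Q\succeq0$ and $W\succeq\frac12I$,

$$\tfrac12\|H\|_*\le\langle W,QHQ\rangle+\tfrac12\|E\|_*\le\langle W,H\rangle+6\sqrt r\|H\|_{\mathrm F}.$$

With (11), this gives $\frac12\|H\|_*+\lambda\|\mathcal P_{\Omega^c}H\|_1\le\delta+6\sqrt r\|H\|_{\mathrm F}$. Both claims now follow from $\lambda\sqrt k\le\sqrt2\le\frac32$. ∎

### 4.2. The Mean of a Clipped Measurement

**Lemma 2.** *There are $\beta,\tau,\gamma>0$, depending only on $K$ and $\mu_4$, such that $\bar F(X)\le\beta\|X\|_{\mathrm F}$ for all $X$, and $\bar F(X)\ge5\gamma$ whenever $\|X\|_{\mathrm F}=\tau$.*

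*Proof.* Let $\boldsymbol b$ be an independent copy of $\boldsymbol a$ and put $Z=\boldsymbol a^TX\boldsymbol a-\boldsymbol b^TX\boldsymbol b$, so that $\bar F(X)=\mathbb E\phi(Z)$. The variables $a_j^2-1$ and $a_ja_l$ $(j<l)$ are uncorrelated. With $\alpha=2\min\{\mu_4-1,2\}$, it follows that

$$\mathbb EZ^2=2\operatorname{Var}(\boldsymbol a^TX\boldsymbol a)=2(\mu_4-1)\sum_jX_{jj}^2+4\sum_{j\ne l}X_{jl}^2\ge\alpha\|X\|_{\mathrm F}^2.\tag{12}$$

Next, $Z=\sum_jd_jw_j$ with $\boldsymbol d=\boldsymbol a-\boldsymbol b$ and $\boldsymbol w=X(\boldsymbol a+\boldsymbol b)$. Swapping $a_j$ with $b_j$ preserves the joint law, fixes $\boldsymbol w$, and changes the sign of $d_j$ alone. So $Z$ has the law of $\sum_j\sigma_jd_jw_j$. By (3), $\|d_j\|_{L^8}\le4K$ and $\|w_j\|_{L^8}\le4K\|X\boldsymbol e_j\|_2$. Averaging over the signs and applying Hölder's inequality,

$$\mathbb EZ^4\le3\,\mathbb E\Big(\sum_jd_j^2w_j^2\Big)^2\le3\Big(\sum_j\|d_j\|_{L^8}^2\|w_j\|_{L^8}^2\Big)^2\le\beta^4\|X\|_{\mathrm F}^4,$$

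where $\beta=22K^2$. Since $t^2-t^4\le\phi(t)\le|t|$ for all real $t$,

$$\alpha\|X\|_{\mathrm F}^2-\beta^4\|X\|_{\mathrm F}^4\le\bar F(X)\le\beta\|X\|_{\mathrm F}.$$

Take $\tau^2=\alpha/(2\beta^4)$ and $\gamma=\alpha\tau^2/10$. ∎

### 4.3. A Uniform Law of Large Numbers

**Lemma 3.** *Let $R=\frac{\gamma}{400K^2}\sqrt{p/\log n}$. With probability at least $1-me^{-2\gamma^2p}$, we have $|F(X)-\bar F(X)|\le2\gamma$ for every $X$ such that $\|X\|_\omega\le R$ for some $\omega$ with $1\le|\omega|\le p/\log n$.*

*Proof.* Fix $k\le\min\{n,p/\log n\}$. Let $D$ be the supremum of $|F-\bar F|$ over the union of the balls $\{\|X\|_\omega\le R\}$ with $|\omega|=k$. It suffices to show that $\mathbb ED\le\gamma$. Indeed, $0\le\phi\le1$, so bounded differences then gives $\mathbb P(D>2\gamma)\le e^{-2\gamma^2p}$, and there are at most $m$ values of $k$.

Let $G=\frac1p\sum_i\sigma_iB_i$, and let $g_s$ be the largest spectral norm of an $s\times s$ principal submatrix of $G$. Every entry of $G$ is at most $g_2$ in magnitude, so

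$$|\langle G,X\rangle|\le|\langle\mathcal P_\Omega G,X\rangle|+|\langle G,\mathcal P_{\Omega^c}X\rangle|\le g_k\|X\|_*+g_2\|\mathcal P_{\Omega^c}X\|_1.$$

Symmetrization and contraction now give

$$\mathbb ED\le4R\left(\mathbb Eg_k/\sqrt k+\mathbb Eg_2\right).\tag{13}$$

For a unit vector $\boldsymbol v$, the variable $\xi=\sigma_1(\langle\boldsymbol a_1,\boldsymbol v\rangle^2-\langle\boldsymbol a_2,\boldsymbol v\rangle^2)$ is symmetric, and $\mathbb E|\xi|^q\le4\,q!\,K^{2q}$ by (3). Hence

$$\mathbb Ee^{t\xi}\le1+4\sum_{j\ge1}(tK^2)^{2j}\le e^{6K^4t^2}\qquad\text{for }|t|\le\frac1{2K^2}.$$

The variable $\boldsymbol v^TG\boldsymbol v$ is an average of $p$ independent copies of $\xi$. Let $s\in\{2,k\}$. Taking a net on each support of size $s$, we have $g_s\le2\max|\boldsymbol v^TG\boldsymbol v|$ over at most $(9n)^s$ fixed unit vectors. By Jensen's inequality, for $0<\theta\le p/(2K^2)$,

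$$\mathbb Eg_s\le\frac2\theta\log\sum_{\boldsymbol v,\pm}\mathbb Ee^{\pm\theta\boldsymbol v^TG\boldsymbol v}\le\frac2\theta\left(6s\log n+\frac{6K^4\theta^2}p\right),$$

where we used $2(9n)^s\le n^{6s}$. Since $s\log n\le2p$, we may take $\theta=\sqrt{ps\log n}/(3K^2)$. This gives $\mathbb Eg_s\le40K^2\sqrt{s\log n/p}$. By (13), $\mathbb ED\le400K^2R\sqrt{\log n/p}=\gamma$. ∎

### 4.4. Completing the Proof

Since $N_\Sigma^2\ge k/2$, condition (7) implies $m>\frac12C_2k\log n>C_2/3$. We may thus assume $m>C_2/3$, as otherwise there is nothing to prove. Choose $C_2$ large enough, in terms of $K$ and $\mu_4$, that (7) implies

$$k\log n\le\frac m3\le p,\qquad R\ge\frac{21\tau\sqrt r}\lambda,\qquad me^{-2\gamma^2p}\le e^{-\gamma^2m/3}.$$

Set $c_3=\gamma^2/3$ and work on the event of Lemma 3, which depends only on the measurement vectors.

Suppose $H\ne0$. The program (6) and the claim (8) are homogeneous under a common positive scaling of $\Sigma_\Omega,\Sigma_{\mathrm c},\boldsymbol\eta,\epsilon$ and $\hat\Sigma$, and this scaling leaves $N_\Sigma$ unchanged. So we may assume $\|H\|_{\mathrm F}=\tau$.

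If $\tau\le\delta/\sqrt r$, then (8) holds for any $C_1\ge1$. Otherwise Lemma 1 shows that $\|H\|_\omega$ and $\|\Sigma_{\mathrm c}\|_\omega$ are at most $21\tau\sqrt r/\lambda\le R$, so Lemma 3 applies to both matrices.

Both $\hat\Sigma$ and $\Sigma$ are feasible, and $H-\Sigma_{\mathrm c}=\hat\Sigma-\Sigma$. Since $\phi$ is 1-Lipschitz,

$$F(H)-F(\Sigma_{\mathrm c})\le\frac1p\|\mathcal A(\hat\Sigma-\Sigma)\|_1\le\frac{2\epsilon}p\le\frac{6\epsilon}m.$$

Lemmas 2 and 3 now give

$$5\gamma\le\bar F(H)\le\bar F(\Sigma_{\mathrm c})+\frac{6\epsilon}m+4\gamma\le\beta\|\Sigma_{\mathrm c}\|_{\mathrm F}+\frac{6\epsilon}m+4\gamma.$$

Therefore

$$\|H\|_{\mathrm F}=\tau\le\frac\tau\gamma\left(\beta\|\Sigma_{\mathrm c}\|_{\mathrm F}+\frac{6\epsilon}m\right).$$

This proves (8) with $C_1=\max\{1,\ \beta\tau/\gamma,\ 6\tau/\gamma\}$. ∎

## 5. CONCLUSIONS

Recovery of sparse and low-rank covariance matrices from quadratic measurements follows from one subgradient inequality, two moments of a quadratic form, and one uniform estimate for a bounded function. The argument gives the sample size $O(r\lambda^{-2}\log n)$ and the exponentially small failure probability stated in [1], for all ranks at once. The error bound differs from the printed one only in the two places where Proposition 1 shows that it must.
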